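# A Moving Prior Can Be Easier Than a Fixed One: Optimal Classification Regret on Every Path from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under online class-prior shift, a classifier must follow changing class proportions without seeing target labels. Known regret bounds treat the drift as a cost, added to the cost of finite source data. We ask: *what is the best possible classification regret along a given prior path?* We answer this question, up to logarithmic factors, for positive and unlabeled (PU) source data and comparator classes of VC dimension $D$. The answer is an explicit functional of the path. One algorithm attains it on every path, with no margin or realizability assumption. On every path bounded away from 0 and 1, it is matched by a local minimax lower bound. The functional shows that drift can be a resource. Over a long horizon, average regret $\varepsilon$ takes about $D/\varepsilon^2$ source examples when there is no shift, $1/\varepsilon^2$ when the prior alternates between two values, and $1/\varepsilon$ when it sweeps an interval. The last rate is impossible for methods that use the stream only to track the prior.

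## 1 Introduction

The class proportions met by a deployed classifier often differ from those in its training data. When the class-conditional distributions are stable, the new proportions can be estimated from unlabeled data and the classifier can be corrected (Saerens et al., 2002; Lipton et al., 2018). Online methods repeat this correction as the proportions drift (Wu et al., 2021; Bai et al., 2022; Baby et al., 2023).

Anonymous (2027) studied this problem when the source contains only positive and unlabeled examples. They showed that the squared error of tracking the prior splits into a temporal term and a path-dependent finite-source term. For classification against thresholds of a fixed score, they obtained regret

$$\widetilde O\big(\sqrt T+T^{2/3}V_T^{1/3}+T/\sqrt n\big).\tag{1}$$

Here $T$ is the horizon, $V_T$ is the total variation of the prior, and $n$ is the effective source size. They left open lower bounds for classification regret, and their guarantee does not cover learning the model online.

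We therefore study the following question: *along a given path, how well can one classify with incomplete source supervision?*

The answer differs from that for tracking, because motion of the prior helps in two ways.

First, motion supplies supervision. All target distributions lie on the line through the two class-conditional distributions, and a moving stream reveals this line. Source labels are then needed only to locate two points on it, so the VC dimension leaves the finite-source term.

Second, motion replaces a margin condition. A small estimation error is expensive only near priors at which the best classifier changes abruptly. There are few such priors, and a path that keeps moving spends little time near them. For an arbitrary misspecified class, exploiting this requires a new learning rule.

Our contributions are as follows.

- We define a functional $\mathfrak R(\pi)$ of the path and give one algorithm with regret $\widetilde O(\mathfrak R(\pi))$ for every path, VC class and pair of class-conditional distributions separated by the tracking statistic (Theorem 1).
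- We prove a matching local lower bound on every interior path, including its dependence on both source sample sizes and the source prior (Theorem 2). The case $D=1$ resolves the open problem above.
- We show that (1) is tight in the worst case but can be far from optimal. On a triangle wave, the optimal average regret is the *square* of the average regret in (1) (Section 6).
- We show that using the stream only for tracking costs $\Omega(T\min\{1,D/n\}^{2/3})$ on every interior path (Theorem 3). The optimal source term can be as small as $T/n$.

Further related work is discussed in Appendix A.

## 2 Problem Formulation and Performance Metric

**Online class-prior shift with PU data.** Let $P_+$ and $P_-$ be unknown distributions on $\mathcal X$. For $q\in\mathbb R$, put $P_q:=qP_++(1-q)P_-$. The learner receives $n_+$ examples from $P_+$ and $n_u$ examples from $P_{\pi_0}$, where $\pi_0\in(0,1)$ is known. In round $t=1,\dots,T$, it chooses a classifier $\widehat h_t$ and then observes an unlabeled $X_t\sim P_{\pi_t}$. The path $\pi=\pi_{1:T}\in[0,1]^T$ is deterministic and unknown. All observations are independent.

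As in Anonymous (2027), a statistic $\phi:\mathcal X\to[0,1]$ is given whose means $\mu_\pm:=P_\pm\phi$ satisfy $\mu_+-\mu_-\ge d>0$. Set

$$n:=(1-\pi_0)^2\frac{n_+n_u}{n_++n_u},\qquad N:=T+n_++n_u,\qquad \ell:=1+\log N,$$

$$\alpha:=C_0\sqrt\ell,\qquad \Gamma:=200\alpha/d,$$

where $C_0\ge1$ is a sufficiently large universal constant. We assume throughout that $n\ge\Gamma^4$, a polylogarithmic requirement. Constants $C$ depend only on $d$ and, in lower bounds, on the distance $\kappa$ of the path from $\{0,1\}$.

**Dynamic classification regret.** We identify a classifier with the set that it labels positive. Define

$$\nu_q:=qP_+-(1-q)P_-,\qquad Q:=P_++P_-.$$

The zero–one risk at prior $q$ is $R_q(h)=q-\nu_q(h)$. Let $\mathcal H$ have VC dimension at most $D\ge1$; we take it countable to avoid measurability questions. The regret is

$$\mathrm{Reg}_T:=\sum_{t=1}^T\Big(R_{\pi_t}(\widehat h_t)-\inf_{h\in\mathcal H}R_{\pi_t}(h)\Big).$$

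The learner may use classifiers outside $\mathcal H$. Thresholds of a fixed score have $D=1$.

**Resolution of a path.** Cut $\{1,\dots,T\}$ from left to right into *blocks* $B$, each as long as possible subject to

$$\max_{s,t\in B}|\pi_s-\pi_t|\le|B|^{-1/2}.$$

For $t\in B$, put $r_t:=|B|^{-1/2}$. This is the accuracy with which the data in $B$ determine the prior.

**Occupation of a path.** For positive radii $\epsilon=(\epsilon_t)$, define

$$\mathcal C(\epsilon):=\sup_{c\in\mathbb R}\sum_{t=1}^T\epsilon_t\,\mathbf 1\{|\pi_t-c|\le\epsilon_t\}.$$

It charges an error $\epsilon_t$ only when that error can carry the prior across the level $c$.

Let $\omega_t(k,x)$ be the largest number of rounds $1\le s\le t$ whose priors can be covered by $k$ intervals of length $x$. Define

$$\mathcal A_t(\delta):=\max_{k\ge1}\frac{\delta}{\sqrt k}\,\omega_t\big(k,\delta\sqrt k\big).$$

The $k$th term is the cost of $k$ regions of mass $1/k$ whose posteriors are known to accuracy $\delta\sqrt k$.

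## 3 Estimating the Class-Conditional Distributions from the Stream

### 3.1 Fitting the mixture line

The information about the line $\{P_q\}$ available before round $t$ is

$$I_t:=\min_{c\in[0,1]}\Big\{n_+(1-c)^2+n_u(\pi_0-c)^2+\sum_{1\le s<t}\big(|\pi_s-c|-\Gamma r_s\big)_+^2\Big\}.\tag{2}$$

This is the spread of the priors seen so far, discounting motion below the resolution. It satisfies $n=I_1\le I_t\le n+t$.

Let $\widehat\mu_+$ and $\widehat\mu_0$ be the means of $\phi$ on the two source samples, and set $\widehat\mu_-:=(\widehat\mu_0-\pi_0\widehat\mu_+)/(1-\pi_0)$. Join the positive sample, the source-unlabeled sample and the stream into one sequence. Mark each observation *probe* or *training* by a fair coin. Before each round, proceed as follows.

1. For each integer $w\ge64\alpha^2$, cut the past into consecutive *cells* of length $w$, discarding an incomplete last cell. Compute the mean of $\phi$ over the probe points of each cell.
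2. For each $k$, let $\gamma$ be the $k$th largest of these means minus the $k$th smallest. Call $(w,k)$ *admissible* if $\gamma\ge8\alpha/\sqrt w$. Its *score* is $kw\gamma^2$.
3. Take the admissible pair with the largest score. If $t>1$ and this score is less than twice that of the current fit, keep the current fit.
4. Otherwise refit. Let $\widehat F_1$ and $\widehat F_0$ be the empirical distributions of the training points in the top $k$ and bottom $k$ cells. Let $\widehat P_+$ and $\widehat P_-$ be the affine combinations of $\widehat F_0,\widehat F_1$ satisfying $\widehat P_\pm\phi=\widehat\mu_\pm$.

There are $O(\ell)$ fits. The source labels enter only through $\widehat\mu_\pm$. Define $u,b,v$ by

$$P_{1+u}\phi=\widehat\mu_+,\qquad P_b\phi=\widehat\mu_-,\qquad v:=\pi_0u+(1-\pi_0)b.$$

We need accuracy on short combinations of hypotheses. Put $J:=\lceil\log_2(16N)\rceil$, $\mathcal H_0:=\mathcal H$, and

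$$\mathcal H_{j+1}:=\mathcal H_j\cup\{f\cup h,\ f\cap h:\ f\in\mathcal H_j,\ h\in\mathcal H\}.$$

Let $\mathcal D$ consist of the sets $f$, $f\setminus h$ and $h\setminus f$ with $f\in\mathcal H_J$ and $h\in\mathcal H$.

**Proposition 1.** *With probability at least $1-1/N$,*

$$|u|\le\frac{\alpha}{d\sqrt{n_+}},\qquad |v|\le\frac{\alpha}{d\sqrt{n_u}},\qquad |u|,|b|\le\frac1{100},$$

*and the following holds in every round $t$. The current fit has score $\widehat I\ge I_t/(C\ell)$ and, with $\widehat\delta^2:=CD\ell^2/\widehat I$,*

$$|\widehat P_+(E)-P_{1+u}(E)|+|\widehat P_-(E)-P_b(E)|\le\widehat\delta\sqrt{Q(E)}+\widehat\delta^2\qquad\text{for all }E\in\mathcal D.\tag{3}$$

### 3.2 Path-dependent finite-source error

The fit estimates two points on the correct line, but not its true endpoints. The next identity shows that this amounts to classifying at a slightly wrong prior.

**Proposition 2.** *Let $|u|,|b|\le1/100$, $v=\pi_0u+(1-\pi_0)b$ and $q\in[0,1]$. Put $q^\dagger:=(q-b)/(1+u-b)$. Then $q^\dagger P_{1+u}+(1-q^\dagger)P_b=P_q$ and*

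$$q^\dagger P_{1+u}-(1-q^\dagger)P_b=\lambda\nu_q-\frac{2\Phi_q}{1+u-b}\,Q,\tag{4}$$

*where $\lambda\in[1/2,2]$ and*

$$(1-\pi_0)\Phi_q=\{(1-q)^2+(1-2q)u\}v+\{(1-\pi_0)q^2-\pi_0(1-q)^2\}u-\pi_0(1-2q)u^2.\tag{5}$$

We accordingly define the *source radius*

$$e_t:=\frac1{1-\pi_0}\left\{\frac1{\sqrt{n_u}}+\frac{|(1-\pi_0)\pi_t^2-\pi_0(1-\pi_t)^2|}{\sqrt{n_+}}+\frac{\pi_0|1-2\pi_t|}{n_+}\right\}.\tag{6}$$

It satisfies $N^{-1/2}\le e_t\le3/\sqrt n$. For tracking, the positive-sample error cancels at $\pi_t=\pi_0$. For classification, it cancels to first order when the odds of $\pi_t$ are the square root of the odds of $\pi_0$.

## 4 Online Classification without a Margin Condition

**The learning rule.** Given a fit, put $\widehat\nu_q:=q\widehat P_+-(1-q)\widehat P_-$ and $\widehat Q:=\widehat P_++\widehat P_-$. Define

$$G_j(q):=\max_{f\in\mathcal H_j}\widehat\nu_q(f),\qquad A_j(q):=G_j(q)-G_0(q).$$

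Take the first $j<J$ such that

$$A_{j+1}(q)\le2A_j(q)+1/N,\tag{7}$$

and let $\widehat f_q$ maximize $\widehat\nu_q$ over $\mathcal H_j$. Thus we enlarge the class until its empirical advantage over $\mathcal H$ stops doubling. For thresholds, $\mathcal H_j=\mathcal H$ and the rule is empirical risk minimization.

Write $[q\pm\epsilon]$ for $[q-\epsilon,q+\epsilon]$.

**Proposition 3.** *Suppose that $|\widehat P_\pm(f)|\le2$ for all $f\in\mathcal H_J$. Then $\widehat f_q$ is defined for every $q\in[-1,2]$. There is a measure $\Xi$ on $\mathbb R$, of mass at most $8J$, such that for all such $q$, all $h\in\mathcal H$ and all $\epsilon>0$,*

$$3\{\widehat\nu_q(\widehat f_q)-\widehat\nu_q(h)\}\ge\epsilon\,\widehat Q(\widehat f_q\triangle h)-\epsilon\,\Xi[q\pm\epsilon]-2/N.\tag{8}$$

Inequality (8) acts as a margin condition: $\widehat f_q$ beats each hypothesis in proportion to their disagreement. It holds at all scales at once. A single measure of logarithmic mass pays for its defects at all priors.

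**Tracking.** For $w<t$, let $\bar\phi_w$ be the mean of $\phi$ over the last $w$ rounds. Intersect $[0,1]$ with the intervals $[\bar\phi_w\pm2\alpha/\sqrt w]$, $w=1,2,\dots$, for as long as the intersection is nonempty. Let $\widehat m_t$ be the midpoint of the result. Set

$$\widehat\pi_t:=\operatorname{proj}_{[-1,2]}\frac{\widehat m_t-\widehat\mu_-}{\widehat\mu_+-\widehat\mu_-},\qquad \widehat h_t:=\widehat f_{\widehat\pi_t}.$$

If any step is undefined, use an arbitrary classifier. The algorithm needs neither $d$ nor any information about the path.

## 5 Dynamic Classification Regret

### 5.1 The upper bound

Put $\delta_t:=\min\{1,\sqrt{D/I_t}\}$ and define

$$\mathfrak R(\pi):=\underbrace{\mathcal C(r)}_{\text{tracking}}+\underbrace{\mathcal C(e)}_{\text{finite source}}+\underbrace{\max_{t\le T}\mathcal A_t(\delta_t)}_{\text{learning}}.\tag{9}$$

**Theorem 1.** *For every $P_+,P_-,\phi$ and $\mathcal H$ as in Section 2 and every path $\pi\in[0,1]^T$, the algorithm satisfies*

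$$\mathbb E\,\mathrm{Reg}_T\le C\ell^6\,\mathfrak R(\pi).$$

Only the learning term contains $D$. In that term, the source size $n$ is replaced by $I_t$, to which the unlabeled stream contributes.

### 5.2 Lower bounds on every path

A learner told the exact path has nothing to track. We therefore tell it the path only up to statistical resolution. Let $\mathcal N(\pi)$ consist of the paths $\pi'\in[0,1]^T$ of either of two kinds:

- *Source perturbations:* $\pi'_t=(\pi_t-b)/(1+u-b)$, with $|u|\le n_+^{-1/2}$ and $|\pi_0u+(1-\pi_0)b|\le n_u^{-1/2}$.
- *Block perturbations:* $|\pi'_t-\pi_t|\le\Gamma r_t$ for all $t$, and $|\pi'_s-\pi'_t|\le|\pi_s-\pi_t|$ whenever $s,t$ share a block.

The lower bounds use $\mathcal X=\{1,\dots,D\}\times[0,1]$ and the groupwise thresholds $\{(i,z):z\ge\tau_i\}$, $\tau\in\mathbb Q^D$. This class has VC dimension $D$; for $D=1$ it is the usual threshold class. The statistic $\phi$ is the indicator of the point $(1,1)$.

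**Theorem 2.** *Let $d\le1/3$, $\kappa\in(0,1/2]$ and $\pi\in[\kappa,1-\kappa]^T$. For every randomized learner, even one designed for $\pi$, there are $P_+,P_-$ with $\mu_+-\mu_-\ge d$ and a path $\pi'\in\mathcal N(\pi)$ on which*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\mathfrak R(\pi)}{C\ell}.$$

*Proof sketch.* Each term has its own construction. For $\mathcal C(r)$, we hide on which side of one level each nearby block lies. For $\mathcal C(e)$, we slide the endpoints along the mixture line. For the learning term, we rotate the line about $P_c$, where $c$ minimizes (2). The Bayes classifier belongs to $\mathcal H$ in every model. Appendix D gives the proof.

Call a learner *tracking-only* if $\widehat h_t$ depends on the stream only through $\phi(X_1),\dots,\phi(X_{t-1})$. The method of Anonymous (2027) has this form.

**Theorem 3.** *In the setting of Theorem 2, every tracking-only learner has, for some $P_+,P_-$ with $\mu_+-\mu_-\ge d$ and on the path $\pi$ itself,*

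$$\mathbb E\,\mathrm{Reg}_T\ge\mathcal A_T(\delta_1)/C\ge T\min\{1,D/n\}^{2/3}/(2C).$$

## 6 Examples

Take $n_+=n_u$ and $D\le T$. Divide the horizon into $M\ge n$ segments of length $L=T/M\ge C\Gamma^3$. The square wave equals $1/4$ and $3/4$ on alternate segments. The triangle wave travels between these values at constant speed, once per segment. Both have $V_T\asymp M$.

| Path | Order of $\mathfrak R(\pi)$ | Source size $n$ for average regret $\varepsilon$, over a long horizon |
|---|---|---|
| No shift, $\pi_t\equiv\pi_0$ | $T\min\{1,\sqrt{D/n}\}$ | $D/\varepsilon^2$ |
| Square wave | $\sqrt{T(M+D)}+T/\sqrt n$ | $1/\varepsilon^2$ || Triangle wave | $T^{1/3}(M+D)^{2/3}+T/n$ | $1/\varepsilon$ |

The last column omits logarithmic factors. The computations are in Appendix E.

For thresholds on the triangle wave, the average regret is $\widetilde O((V_T/T)^{2/3}+1/n)$. Bound (1) gives the square root of this quantity. By Theorem 3, a better analysis of a tracking-only method cannot close the gap.

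For every path and all sample sizes,

$$\mathfrak R(\pi)\le C\big(\sqrt T+T^{2/3}V_T^{1/3}+T\sqrt{D/n}\big).\tag{10}$$

For $D=1$ and $n_+=n_u$, a constant path attains the first and last terms. A square wave of amplitude $2L^{-1/2}$ attains the second. Thus (1) is tight on paths that hardly move.

## 7 Conclusion and Limitation

The price of incomplete supervision for online classification depends on how widely the prior has ranged and where it lingers. Formula (9) determines this price up to logarithmic factors. A moving prior can remove the VC dimension from the source requirement and reduce its dependence on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

**Limitations.** We treat two classes, a known $\pi_0$ and a given statistic, and we do not optimize the dependence on $d$ or $\kappa$. Optimality is local: the upper bound holds at $\pi$, and the lower bound holds over $\mathcal N(\pi)$, for one class of each VC dimension. The algorithm stores its observations. It runs in polynomial time for thresholds, but for general classes it requires optimization over $\mathcal H_j$.

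## A Additional Related Work

Our protocol, the distorted prior $q^\dagger$ and the device of sliding the endpoints come from Anonymous (2027), who use the latter for a tracking lower bound. Bai et al. (2022) and Baby et al. (2023) obtain the worst-case rate $T^{2/3}V_T^{1/3}$. Baby et al. also prove a lower bound for a constructed loss. Reeve (2024) gives adaptive bounds at individual rounds. Maity et al. (2020) treat a single nonparametric target, and Jiao et al. (2011) study estimated priors under a margin condition. Our block partition is of the kind used by Baby and Wang (2019). The tracker is the interval-intersection rule of Goldenshluger and Nemirovski (1997).

That two different mixtures can replace labeled data is well known (Menon et al., 2015; Lu et al., 2019). Temporal dependence plays a similar role in hidden Markov models (Abraham et al., 2023). Castelli and Cover (1996) compare the values of labeled and unlabeled samples when only a mixing parameter and the class identities are unknown. Here the mixtures must be found inside an arbitrary latent path, and (2) measures their value.

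Averages of cost-weighted errors are proper scoring rules (Schervish, 1989), which suggests that averaging over priors creates curvature. Enlarging a class to obtain fast rates appears in aggregation (Audibert, 2007) and classification with abstention (Bousquet and Zhivotovskiy, 2021). Proposition 3 differs in holding separately at every prior and scale. This is what permits arbitrary occupation patterns and unknown tracking errors.

## B Proofs for the Mixture Line

### B.1 Proof of Proposition 1

**Concentration on intervals.** Assign the source observations their priors $1$ and $\pi_0$. For an interval $K$ of the joined sequence, let $m_K$ be the average of $P_{\pi_s}\phi$ over $s\in K$. For large $C_0$, Hoeffding's inequality and a union bound give, with probability at least $1-1/(2N)$, for all $K$:

(a) The mean of $\phi$ over $K$ is within $\alpha/\sqrt{|K|}$ of $m_K$.

(b) If $|K|\ge\alpha^2$, the probe and training parts each contain at least $|K|/4$ points. Each part has mean within $\alpha/\sqrt{|K|}$ of $m_K$.

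For (b), apply the inequality to $\sum_{s\in K}\xi_s$ and to the mean-zero sum $\sum_{s\in K}\xi_s(\phi(X_s)-m_K)$, where $\xi_s$ indicates the part.

We have $u=(\widehat\mu_+-\mu_+)/(\mu_+-\mu_-)$ and $v=(\widehat\mu_0-P_{\pi_0}\phi)/(\mu_+-\mu_-)$. So (a) gives the bounds on $u$ and $v$, and also $|u|,|b|\le2\alpha/(d\sqrt n)\le1/100$.

**Finding well-separated indices.** Fix $t$. Treat the two source samples as additional blocks, with $r_s=n_+^{-1/2}$ and $r_s=n_u^{-1/2}$. For each past index put $K_s:=[\pi_s\pm\Gamma r_s]$, and let

$$S:=\min_c\sum_s\operatorname{dist}(c,K_s)^2.$$

Since $x^2\le2(x-y)_+^2+2y^2$ for $x,y\ge0$, we have $I_t\le2S+4\Gamma^2$. Hence $S\ge I_t/4$.

Repeatedly remove the interval with the largest left endpoint and the one with the smallest right endpoint, as long as these two are disjoint. The gaps between the removed pairs are nested. The remaining intervals intersect pairwise, and each meets the closure of the innermost gap. So some $c$ lies in all remaining intervals and all closed gaps. Evaluating the sum at this $c$ gives

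$$S\le\sum_{\text{removed pairs}}(\pi_s-\pi_{s'})^2.$$

Each difference exceeds $\Gamma(r_s+r_{s'})$ and lies in $[N^{-1/2},1]$. There are at most $\ell$ dyadic ranges. Thus, for some $\rho\le1$, there are $p$ pairs with differences in $[\rho,2\rho]$ and

$$p\rho^2\ge I_t/(16\ell).\tag{11}$$

Let $c'$ be a median of the smaller priors in these pairs. At least $p/2$ of their indices have prior at most $c'$, and at least $p/2$ have prior at least $c'+\rho$. All these indices have $r_s\le2\rho/\Gamma\le\rho/4$. Their blocks therefore have priors at most $c'+\rho/4$ and at least $c'+3\rho/4$, respectively.

**Passing to cells.** Take $w:=\lfloor\Gamma^2/(16\rho^2)\rfloor\ge\Gamma^2/(32\rho^2)$. Each of these blocks has length at least $4w$. Full cells cover at least half of each completed block, and all but $2w$ past indices of the current block.

Equation (11) and $I_t\ge\Gamma^4$ give $p\ge16w$. Hence the full cells on each side have total length at least $p/4-2w\ge p/8$.

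Take $k:=\lceil p/(8w)\rceil$. Since $\alpha/\sqrt w\le0.03\,d\rho$, (b) gives

$$\gamma\ge d\rho/2-2\alpha/\sqrt w\ge0.44\,d\rho.$$

So $(w,k)$ is admissible, and by (11) its score is at least $I_t/(C\ell)$. The current fit has at least half the best score.

**Accuracy of a fit.** We use the following form of the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). Suppose that a class has at most $s$ traces on any $2m$ points, and put $\Lambda:=\log(8s/\eta)$. With probability at least $1-\eta$, the empirical measure of $m$ independent draws from $P$ satisfies

$$|\widehat P(E)-P(E)|\le C\big(\sqrt{P(E)\Lambda/m}+\Lambda/m\big)$$

for every $E$ in the class.

By Sauer's lemma, $\mathcal D$ has at most $\{3(2N+1)^D\}^{J+2}$ traces on $2N$ points. Thus $\Lambda\le CD\ell^2$ suffices below.

Condition on the coins, the probe observations and all latent labels. This determines the groups used in every fit. The training points remain independent, with laws $P_+$ or $P_-$. Consider a group with $m_i$ training points, a fraction $q_i$ of them positive. Apply the cited inequality and Hoeffding's inequality to its two classes. With probability at least $1-1/(2N)$, simultaneously for all fits and all $E\in\mathcal D$,

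$$|\widehat F_i(E)-P_{q_i}(E)|\le C\Big(\sqrt{Q(E)D\ell^2/m_i}+D\ell^2/m_i\Big),\qquad|\widehat F_i\phi-P_{q_i}\phi|\le C\sqrt{\ell/m_i}.$$

By (b), $m_i\ge kw/4$ and $\widehat F_1\phi-\widehat F_0\phi\ge\gamma-4\alpha/\sqrt w\ge\gamma/2$. So $\widehat P_+=(1-\theta)\widehat F_0+\theta\widehat F_1$ with $|\theta|+|1-\theta|\le C/\gamma$.

Put $x:=(1-\theta)q_0+\theta q_1$. Since $\widehat I=kw\gamma^2$ and $\gamma\le1$,

$$|\widehat P_+(E)-P_x(E)|\le C\Big(\sqrt{Q(E)D\ell^2/\widehat I}+D\ell^2/\widehat I\Big),\qquad|\widehat\mu_+-P_x\phi|\le C\sqrt{\ell/\widehat I}.$$

The second bound gives $|x-1-u|\le C\sqrt{\ell/\widehat I}$. Also,

$$|P_x(E)-P_{1+u}(E)|\le|x-1-u|\,Q(E)\le|x-1-u|\sqrt{2Q(E)}.$$

This proves (3) for $\widehat P_+$. The argument for $\widehat P_-$ is the same. ∎

### B.2 Proof of Proposition 2

The first identity holds because $P_x$ is affine in $x$. The left side of (4) is therefore $2q^\dagger P_{1+u}-P_q$. Substitute

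$$P_x=(2x-1)\nu_q+\{x(1-q)+(1-x)q\}Q.$$

The coefficient of $\nu_q$ is $\lambda=1+2(q^\dagger-q)+4uq^\dagger$, which lies in $[1/2,2]$. The coefficient of $Q$ is

$$2q^\dagger\{1-q+(1-2q)u\}-2q(1-q)=-\frac{2\{q^2u+(1-q)^2b+(1-2q)ub\}}{1+u-b}.$$

Substituting $b=(v-\pi_0u)/(1-\pi_0)$ in the numerator gives (5). ∎

## C Proofs for the Upper Bound

### C.1 Proof of Proposition 3

For $q\in[-1,2]$ we have $|G_j(q)|\le6$. If (7) failed for every $j<J$, then $A_J(q)+1/N>2^J/N\ge16$, which is impossible.

Each $G_j$ is convex on $\mathbb R$, with slopes in $[-4,4]$. Let $\Xi$ be the sum of the distributional second derivatives of $G_1,\dots,G_J$. Its mass is at most $8J$.

Write $f=\widehat f_q\in\mathcal H_j$ and $\Delta:=\widehat\nu_q(f)-\widehat\nu_q(h)$. Then $\Delta\ge A_j(q)$. Since $\widehat\nu_{q\pm\epsilon}=\widehat\nu_q\pm\epsilon\widehat Q$ and $f\cup h,f\cap h\in\mathcal H_{j+1}$,

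$$\begin{aligned}\widehat\nu_q(f)+\widehat\nu_q(h)+\epsilon\widehat Q(f\triangle h)&=\widehat\nu_{q+\epsilon}(f\cup h)+\widehat\nu_{q-\epsilon}(f\cap h)\\&\le G_{j+1}(q+\epsilon)+G_{j+1}(q-\epsilon)\\&\le2G_{j+1}(q)+\epsilon\,\Xi[q\pm\epsilon].\end{aligned}$$

Subtract $2\widehat\nu_q(f)=2G_j(q)$. By (7), $G_{j+1}(q)-G_j(q)\le A_j(q)+1/N\le\Delta+1/N$. Hence

$$-\Delta+\epsilon\widehat Q(f\triangle h)\le2\Delta+2/N+\epsilon\,\Xi[q\pm\epsilon],$$

which is (8). ∎

### C.2 Rescaling the occupation functionals

Let $a_t\ge1$ be the position of $t$ within its block.

**Lemma 1.** *For $A\ge1$ and $0<\delta\le1$:*

1. $\mathcal C(Ae)\le CA^2\ell\,\mathcal C(e)$;
2. $\mathcal C\big((A/\sqrt{a_t})_t\big)\le CA^2\ell\,\mathcal C(r)$;
3. $\mathcal A_t$ *is nondecreasing,* $\mathcal A_t(A\delta)\le2A^2\mathcal A_t(\delta)$, *and* $t\delta^{4/3}/2\le\mathcal A_t(\delta)\le t\delta$.

*Proof.* For part 1, split the rounds into $O(\ell)$ classes with $e_t\in[\eta,2\eta)$. In each class, cover $[c\pm2A\eta]$ by $\lceil2A\rceil$ intervals of radius $\eta$. The sum of $e_t$ over the rounds of that class in any one interval is at most $\mathcal C(e)$.

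For part 2, fix $c$ and put $y_s:=r_s+|\pi_s-c|$. If $s,t$ share a block and $|\pi_t-c|\le A/\sqrt{a_t}$, then $y_s\le3A/\sqrt{a_t}$. Summing $A/\sqrt{a_t}$ over $a_t\le(3A/y_s)^2$ shows that the block contributes at most $6A^2/y_s$. Averaging over $s$ in each block bounds the total by $6A^2\sum_sr_s^2/y_s$. Moreover,

$$\frac{r_s^2}{y_s}\le\frac12\int_{-1}^2\frac{r_s\mathbf 1\{|\pi_s-x|\le r_s\}}{\max\{|x-c|,T^{-1/2}\}}\,dx.$$

Summing over $s$ gives at most $C\ell\,\mathcal C(r)$.

For part 3, monotonicity and the last inequality are immediate. For rescaling, split each interval into $\lceil A\rceil$ pieces. For the lower bound, $k=\lceil\delta^{-2/3}\rceil$ intervals of length $\delta\sqrt k$ cover $[0,1]$. ∎

### C.3 Proof of Theorem 1

Work on the event constructed in Appendix B.1.

**Tracking.** By (a) and the definition of a block, $P_{\pi_t}\phi$ belongs to $[\bar\phi_w\pm2\alpha/\sqrt w]$ for every $w<a_t$. Thus $|\widehat m_t-P_{\pi_t}\phi|\le6\alpha/\sqrt{a_t}$. Also $\pi_t^\dagger=(P_{\pi_t}\phi-\widehat\mu_-)/(\widehat\mu_+-\widehat\mu_-)$, and the denominator is at least $d/2$. Together with (5), this gives

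$$|\widehat\pi_t-\pi_t^\dagger|+|\Phi_{\pi_t}|\le C\rho_t,\qquad\rho_t:=\max\{\sqrt{\ell/a_t},\ \ell e_t\}.\tag{12}$$

**Epochs.** Consider the rounds that use one fit, and let $t^*$ be the last of them. Proposition 1 gives

$$\min\{1,\widehat\delta\}\le C\ell^{3/2}\delta_{t^*}.\tag{13}$$

If $\widehat\delta>1/4$, their regret is at most $t^*\le C\ell^2\mathcal A_{t^*}(\delta_{t^*})$ by Lemma 1. Suppose from now on that $\widehat\delta\le1/4$. Then (3) verifies the hypothesis of Proposition 3.

**One round.** Fix $h\in\mathcal H$ and put $f:=\widehat h_t$ and $z:=Q(f\triangle h)$. We have $\frac34Q\le P_{1+u}+P_b\le\frac54Q$. Apply (3) to $f\setminus h$ and $h\setminus f$ to get

$$\widehat Q(f\triangle h)\ge\tfrac34z-\widehat\delta\sqrt{2z}-2\widehat\delta^2\ge z/2-4\widehat\delta^2.$$

On the same two sets, (3), (4) and (12) give

$$\lambda\{R_{\pi_t}(f)-R_{\pi_t}(h)\}\le\widehat\nu_{\widehat\pi_t}(h)-\widehat\nu_{\widehat\pi_t}(f)+C\big(\rho_tz+\widehat\delta\sqrt z+\widehat\delta^2\big).$$

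By (8), for $0<\epsilon\le2$ the right side is at most

$$-\frac{\epsilon z}6+\epsilon\,\Xi[\widehat\pi_t\pm\epsilon]+\frac1N+C\big(\rho_tz+\widehat\delta\sqrt z+\widehat\delta^2\big).$$

If $\epsilon\ge C_1\rho_t$ for a large enough constant $C_1$, then $C\rho_tz\le\epsilon z/12$ and $|\widehat\pi_t-\pi_t^\dagger|\le\epsilon$. Also $C\widehat\delta\sqrt z\le\epsilon z/12+3C^2\widehat\delta^2/\epsilon$. All terms containing $z$ then cancel.

Let $\Xi'$ be the image of $\Xi$ under $x\mapsto b+(1+u-b)x$, plus a unit mass at zero. This map sends $\pi_t^\dagger$ to $\pi_t$. The total mass $W$ of $\Xi'$ is at most $C\ell$. We obtain, for every $\epsilon\ge C_1\rho_t$,

$$R_{\pi_t}(\widehat h_t)-\inf_{h\in\mathcal H}R_{\pi_t}(h)\le C\left\{\frac{\widehat\delta^2}\epsilon+\epsilon\,\Xi'[\pi_t\pm4\epsilon]+\frac1N\right\}.\tag{14}$$

For $\epsilon>2$, the added unit mass makes (14) trivial.

**Choosing the scale.** Let $i_t$ be the least integer $i\ge0$ with

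$$\Xi'[\pi_t\pm8\cdot2^i\widehat\delta]\ge4^{-i}W.$$

The unit mass and $\widehat\delta\ge N^{-1/2}$ ensure $i_t\le C\ell$. Put $\epsilon_t^*:=2^{i_t}\widehat\delta$. Minimality gives $\Xi'[\pi_t\pm4\epsilon_t^*]\le4^{1-i_t}W$, so

$$\widehat\delta^2/\epsilon_t^*+\epsilon_t^*\,\Xi'[\pi_t\pm4\epsilon_t^*]\le5W2^{-i_t}\widehat\delta.\tag{15}$$

Among the priors with $i_t=i$, take a maximal subset with pairwise distances greater than $16\cdot2^i\widehat\delta$. Its members carry disjoint intervals of mass at least $4^{-i}W$, so there are at most $4^i$ of them. All these priors are thus covered by $4^i$ intervals of length $32\cdot2^i\widehat\delta$. They account for at most $32\,\omega_{t^*}(4^i,2^i\widehat\delta)$ rounds.

By (13) and Lemma 1, the sum of (15) over the epoch is at most

$$C\ell^2\mathcal A_{t^*}(\widehat\delta)\le C\ell^5\mathcal A_{t^*}(\delta_{t^*}).$$

**Summing.** Use (14) with $\epsilon=\max\{\epsilon_t^*,\ C_1\sqrt{\ell/a_t},\ C_1\ell e_t\}$. Its first term is at most $\widehat\delta^2/\epsilon_t^*$. Its second term is at most the sum of its values at the three radii. For any radii $(\epsilon_t)$, Fubini's theorem gives

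$$\sum_t\epsilon_t\,\Xi'[\pi_t\pm4\epsilon_t]\le W\,\mathcal C(4\epsilon).$$

By Lemma 1, the last two radii therefore contribute at most $C\ell^3\mathcal C(r)+C\ell^4\mathcal C(e)$.

There are $O(\ell)$ epochs. The terms $1/N$ and the failure event together contribute $O(1)$. This is absorbed because any one block shows that $\mathcal C(r)\ge1$. ∎

## D Proofs for the Lower Bounds

### D.1 A common family of models

Specify finitely many atoms $x$ by a mass $Q(x)$ and a *critical prior* $c(x)$. Set $P_+(x)=(1-c(x))Q(x)$ and $P_-(x)=c(x)Q(x)$. Then

$$\nu_q(x)=(q-c(x))Q(x).$$

The *middle atoms* have total $Q$-mass at most $1/2$ and critical priors in $[\kappa/2,1-\kappa/2]$. One in group $i$ with critical prior $c$ is placed at $(i,1-c)$.

Add atoms $x_+=(1,1)$ and $x_-=(1,0)$, with critical priors $\kappa/4$ and $1-\kappa/4$. Choose their masses so that $Q(\mathcal X)=2$ and $\sum_x(1-2c(x))Q(x)=0$. These masses have sum at least $3/2$ and differ by at most $1/2$, so each is at least $1/2$. Both $P_\pm$ are then probability measures, and

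$$\mu_+-\mu_-=(1-\kappa/2)Q(x_+)\ge3/8.$$

Within each group, the critical prior decreases with the position. This remains true in all perturbations below, so $\mathcal H$ contains the Bayes classifier. The regret in a round is therefore the sum of $|\nu(x)|$ over the wrongly labeled atoms, where $\nu$ is that round's signed measure. In particular, it is nonnegative.

All observation laws below give mass at least $\kappa Q(x)/8$ to each atom. For any two of them, the chi-square bound gives

$$\mathrm{KL}(P\|P')\le\frac8\kappa\sum_x\frac{(P(x)-P'(x))^2}{Q(x)}.\tag{16}$$

We repeatedly use the following *testing bound*. Suppose that two models require opposite labels at an atom in some round, and that the available data have divergence at most $1/2$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$.

Below, $\beta\le\kappa^2$ is a sufficiently small positive constant depending only on $\kappa$. It suffices to treat the three terms of (9) separately.

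### D.2 The tracking term

Choose a level $c$ attaining at least half of $\mathcal C(r)$. We may take $c\in[\kappa,1-\kappa]$, since projection onto this interval decreases every $|\pi_t-c|$. Use one middle atom, of mass $1/2$ and critical prior $c$.

Select the blocks that contain a round with $|\pi_t-c|\le r_t$. On each, replace the path by the constant $c+\sigma_B\beta|B|^{-1/2}$, with independent uniform signs $\sigma_B$. The change is at most $3r_t$, so this is a block perturbation.

By (16), flipping one sign gives divergence at most $C\beta^2\le1/2$. Apply the testing bound and average over the signs. The expected regret is at least

$$\frac\beta8\sum_{B\text{ selected}}\sqrt{|B|}\ge\frac\beta{16}\,\mathcal C(r).$$

### D.3 The finite-source term

Consider the three alternatives

$$(u,v)\in\{(0,\beta/\sqrt{n_u}),\ (\beta/\sqrt{n_+},0),\ (-\beta/\sqrt{n_+},0)\},\qquad b=\frac{v-\pi_0u}{1-\pi_0}.$$

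Each replaces $(P_+,P_-,\pi)$ by $(P_{1+u},P_b,\pi^\dagger)$. Since $|u|,|b|\le\beta$, this is a valid model with separation at least $1/3$, and $\pi^\dagger\in\mathcal N(\pi)$. By Proposition 2, the stream has the same law, and the Bayes classifier is still a threshold.

The source laws become $P_{1+u}$ and $P_{\pi_0+v}$. By (16), the divergence is at most $C(n_+u^2+n_uv^2)\le1/2$.

By (5), each round has an alternative with $|\Phi_{\pi_t}|\ge\beta^2e_t/2$. The first alternative covers the first term of (6). One of the two signs of $u$ covers the sum of the other two terms.

Split the radii into dyadic classes. There are $\eta>0$ and a set $U$ of rounds such that $e_t\in[\eta,2\eta]$ on $U$, their priors lie in an interval of length $4\eta$, and

$$\eta|U|\ge\mathcal C(e)/(C\ell).$$

Pass to a constant fraction of $U$ on which the same alternative works, $\Phi_{\pi_t}$ has the same sign $\sigma$, and the priors lie in an interval of length $w:=\beta^2\eta/8$.

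Use one middle atom $x$ of mass $1/2$, with critical prior $c$ such that $\sigma(\pi_t-c)\in[w,2w]$ on $U$. In the original model, $\sigma\nu_{\pi_t}(x)\ge w/2$. In the alternative, (4) bounds the corresponding quantity above by

$$\tfrac12(4w-\beta^2\eta/2)=0.$$

This bound has slack: $\lambda\le1.1$ and $2/(1+u-b)\ge1.9$ when $|u|,|b|\le1/100$, by the expressions in Appendix B.2. Using these values gives the upper bound $\frac12(2.2w-7.6w)\le-2w$.

The two models thus require opposite labels at $x$ throughout $U$, with a cost of at least $w/2$ per error. By the testing bound, one of them has regret at least $w|U|/8\ge\mathcal C(e)/(C\ell)$.

### D.4 The learning term

Choose $t$ and $k$ attaining the learning term. Write $\epsilon:=\delta_t\sqrt k$ and $\omega:=\omega_t(k,\epsilon)$, so that its value is $\epsilon\omega/k$. We have $\epsilon\le\sqrt2$: if $\delta_t\sqrt{k-1}\ge1$, replacing $k$ by $k-1$ would increase the value. Fix $k$ intervals covering these $\omega$ rounds.

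**Rounds of poor resolution.** Suppose that at least half of the covered rounds have $\Gamma r_s>\kappa\epsilon/8$. Split the intervals into pieces of length at most $\kappa\epsilon/(8\Gamma)$. One piece contains at least $\omega/(Ck\Gamma)$ of these rounds. Taking a level in that piece gives

$$\mathcal C(r)\ge\frac{\epsilon\omega}{Ck\Gamma^2}.$$

Since $\Gamma^2\le C\ell$, Appendix D.2 proves the required bound. We may therefore assume that at least $\omega/2$ covered rounds have $\Gamma r_s\le\kappa\epsilon/8$. Call them *good*.

**The path.** Let $c^*$ minimize (2) at time $t$. For every $s$, let $\pi'_s$ be the point of $[\pi_s\pm\Gamma r_s]$ nearest to $c^*$. This is a block perturbation, and

$$n_+(1-c^*)^2+n_u(\pi_0-c^*)^2+\sum_{1\le s<t}(\pi'_s-c^*)^2=I_t.\tag{17}$$

The new priors of the good rounds lie in $[3\kappa/4,1-3\kappa/4]$. They are covered by $k$ intervals of length $2\epsilon$.

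Put $\theta:=\beta\epsilon$ and tile the line by intervals of length $\kappa\theta/2$. The good rounds visit at most $Ck$ tiles. Keep the most visited residue class of tiles modulo $\lceil5/\kappa\rceil$. Within it, keep the $k$ most visited tiles, or all visited tiles if there are fewer. The retained tiles contain at least $\omega/C$ good rounds, and their centers $c_j$ are more than $2\theta$ apart.

**The distributions.** For each group $i\le D$ and retained tile $j$, use a middle atom $x_{ij}$ of mass $1/(2Dk)$ and critical prior $c_j$. For signs $\sigma=(\sigma_{ij})$, define

$$P_q^\sigma:=P_q+(q-c^*)\frac\theta{2Dk}\sum_{i,j}\sigma_{ij}\big(\mathsf 1_{x_{ij}}-\mathsf 1_{x_-}\big),$$

where $\mathsf 1_x$ is the unit mass at $x$. This is affine in $q$. For small $\beta$ it is a valid prior-shift model, and the law of $\phi$ does not depend on $\sigma$.

With $\zeta(q):=q(1-c^*)+(1-q)c^*\in[0,1]$, we have

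$$\nu_q^\sigma(x_{ij})=\frac{q-c_j+\sigma_{ij}\theta\zeta(q)}{2Dk}.$$

Each critical prior, including that of $x_-$, moves by at most $\theta$. Their order within each group is therefore preserved.

For a good round in tile $j$, we have $\zeta(\pi'_s)\ge3\kappa/4$ and $|\pi'_s-c_j|\le\kappa\theta/4$. Thus $\sigma_{ij}$ determines the Bayes label of $x_{ij}$, and an error costs at least $\kappa\theta/(4Dk)$.

By (16) and (17), flipping one sign changes the law of all data before round $t$ by a divergence of at most

$$\frac{C\theta^2I_t}{Dk}=C\beta^2\,\frac{\delta_t^2I_t}D\le\frac12,$$

where this $C$ does not depend on $\beta$. Average the testing bound over $\sigma$, and sum over the $D$ groups and the retained rounds. The regret is at least $\epsilon\omega/(Ck)$. This completes the proof of Theorem 2. ∎

### D.5 Proof of Theorem 3

Repeat the construction of Appendix D.4 with $t=T$, with $\delta_1$ in place of $\delta_t$, and with $\pi'=\pi$. Let $c^*$ be the minimizer defining $I_1$, and regard all covered rounds as good.

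The law of the values $\phi(X_s)$ does not depend on $\sigma$. For a tracking-only learner, only the source contributes to the divergence, which is at most $C\theta^2I_1/(Dk)\le1/2$. The regret is therefore at least $\mathcal A_T(\delta_1)/C$. Lemma 1 gives the second inequality. ∎

## E Computations for the Examples

In the table, $e_t\asymp n^{-1/2}$, $I_T\le2T$ and $L\le T/n$. The last inequality shows that times $t\le2L$ contribute at most $2T/n$ to the learning term.

**No shift.** There is one block, and $n\le I_t\le2n$. The three terms have orders $\sqrt T$, $T/\sqrt n$ and $T\min\{1,\sqrt{D/n}\}$. The last is the largest.

**Square wave.** The blocks are the segments, so $\mathcal C(r)\asymp M\sqrt L$ and $\mathcal C(e)\asymp T/\sqrt n$. For $t>2L$ we have $I_t\ge t/C$. Since the path takes two values, $\mathcal A_t(\delta)\asymp t\delta$. The learning term is therefore of order $\sqrt{DT}$, up to an additive $O(T/n)$.

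**Triangle wave.** Every block except possibly the last has length of order $L^{2/3}$. For $t\ge L$,

$$\omega_t(k,x)\le Ctk(x+1/L).$$

Together with the pigeonhole principle, this gives $\mathcal C(r)\asymp TL^{-2/3}$ and $T/(Cn)\le\mathcal C(e)\le C(T/n+M)$. It also gives

$$\mathcal A_t(\delta)\le Ct\max_k\min\left\{\frac\delta{\sqrt k},\ k\delta^2+\frac{\delta\sqrt k}L\right\}\le Ct\Big(\delta^{4/3}+\frac\delta{\sqrt L}\Big)\le Ct\big(\delta^{4/3}+L^{-2}\big).$$

Again $I_t\ge t/C$ for $t>2L$. By Lemma 1, the learning term is of order $T^{1/3}D^{2/3}$, up to terms already present.

**The worst-case bound.** If $B$ is not the last block, the path varies by more than $(|B|+1)^{-1/2}$ over $B$ and the next round. Summing over these blocks gives $\sum_B|B|^{-1/2}\le\sqrt2V_T$. Hölder's inequality then gives

$$\mathcal C(r)\le\sum_B\sqrt{|B|}\le\sqrt T+T^{2/3}(\sqrt2V_T)^{1/3}.$$

The other two terms of (9) are at most $3T/\sqrt n$ and $T\sqrt{D/n}$. This proves (10).

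Finally, for a square wave of amplitude $2L^{-1/2}$, the blocks are the segments and $V_T\asymp TL^{-3/2}$. Hence $\mathcal C(r)\asymp T/\sqrt L\asymp T^{2/3}V_T^{1/3}$. The paths constructed from it in Appendix D.2 have variation $O(V_T)$. ∎
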